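\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Alg}{\mathsf{A}}
\newcommand{\Rdel}{\widehat R_{\mathrm{DEL}}}
\newcommand{\Rres}{\widehat R_{\mathrm{RES}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Second-Order Exponential Efron-Stein Inequality\\ and Optimal Tail Bounds for the Deleted Estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
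Exponential tail bounds for the deleted (leave-one-out) estimate are known for learning rules that are $L_q$ stable. At confidence $1-\delta$ they use a moment of order $\log(1/\delta)$ of the influence of one training example on one test example. Such a moment is large even when only a small fraction of these pairs interact. The best published bound also loses a factor $\log n$.

In this paper we average over the pairs \emph{before} looking at the tail. We bound the error of the deleted estimate, for an arbitrary learning rule with square-integrable losses, through the tail of one random variable, the mean square influence. For bounded losses the result is worst-case optimal, up to absolute constants, for \emph{every} prescribed law of this variable. It removes the factor $\sqrt n$ from the bound of Abou-Moustafa and Szepesv\'ari and the factor $\log n$ from that of Yuan and Li, and it determines the worst-case error under any set of constraints on the $L_q$ stability coefficients with $q\ge2$. The main tool is a second-order exponential Efron-Stein inequality with a random variance proxy. As an illustration we treat ridge regression with unbounded responses and regularization as small as order $\log(n/\delta)/n$. There the deleted estimate of a Lipschitz loss has error $O(\sqrt{\log(1/\delta)/n})$, although $L_q$ stability can fail to give any vanishing bound.
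\end{abstract}

\noindent\textbf{Keywords:} algorithmic stability, deleted estimate, tail bounds, lower bounds, Efron-Stein inequality, obstacle problem.

\section{Introduction}

A learning rule whose predictions depend little on any one example should have a risk that can be estimated from its own training set. \citet{DW79} proved results of this kind for local rules, and \citet{BE02} obtained exponential bounds for all \emph{uniformly} stable rules. Uniform stability is a supremum over samples and test points, so it takes no account of the distribution. \citet{CG16} replaced the supremum by a $q$-norm, which gives the $L_q$ stability coefficients $\beta_q$. Building on the exponential Efron-Stein inequality of \citet{BLM03}, \citet{AS19} showed that controlled growth of $\beta_q$ in $q$ yields an exponential tail bound for the deleted estimate of a general rule. Their bound contains the term $\beta_2\sqrt{n\log(1/\delta)}$, and so it vanishes only if $\beta_2=o(n^{-1/2})$.

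The subject has advanced considerably since then. For a rule with uniform stability $\beta_u$ and losses in $[0,1]$, the work of \citet{FV18,FV19} and \citet{BKZ20} led to a bound of order $\beta_u\log n\log(1/\delta)+\sqrt{\log(1/\delta)/n}$. \citet{NN26a} removed the factor $\log n$, and matching lower bounds are due to \citet{Dew26} and \citet{NN26b}. The last paper also allows Hilbert-valued functions and a different \emph{deterministic} sensitivity for each pair of coordinates. On the distribution-dependent side, \citet{YL23} proved a $q$th moment bound whose stability term has order $q\beta_q\log n$, for a replacement version of $L_q$ stability. \citet{LBHW26} obtained mixed exponential and polynomial tails when the effect of a replacement has an envelope with finitely many moments.

Two gaps remain.
\begin{enumerate}
\item The optimal bound under $L_q$ stability is not known. The upper bound carries a factor $\log n$, and the lower bounds concern uniform stability.
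\item The sharpest bounds take a supremum or a high moment of each influence \emph{separately}. Suppose that on every sample a fraction $1/\sqrt n$ of the influences equal one and the rest vanish. Then, for a symmetric rule, $\beta_q$ is of constant order once $q\ge\log n$, while the mean square influence is always $1/\sqrt n$.
\end{enumerate}
The question we study is \emph{whether the tail of the mean square influence suffices to control the tail of the deleted estimate, and at what rate}. Theorem~\ref{thm:main} shows that it does, and Theorem~\ref{thm:lower} shows that the rate is optimal. The optimal bound under $L_q$ stability follows as a special case. The example in Section~\ref{sec:ridge} shows that the general result is strictly stronger than this special case.

Our main tool, Theorem~\ref{thm:es}, is closest to two recent results. \citet{CCLZ26} bound the $q$th moment of a Gaussian divergence by $q$ times that of the Hilbert--Schmidt norm of the derivative. Our inequality is a counterpart of theirs on arbitrary product spaces. Their proof adapts the obstacle decomposition of \citet{OSS26}. \citet{NN26b} use such a decomposition on product spaces, together with the fact that a mixed difference of a function vanishes unless one of four samples lies in its support. We use both ideas. Our additions are an estimate that charges the \emph{random} influences only on that support (Lemma~\ref{lem:local}), and a recursion over confidence levels that replaces interpolation and keeps track of their whole distribution (Proposition~\ref{prop:rec}).

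\section{Setup and Notations}

Let $S_n=(X_1,\dots,X_n)$, $n\ge3$, consist of independent draws from a distribution $\mathcal P$ on $\mathcal X$, and let $X$ be a further independent draw. A learning rule is a deterministic map $\Alg:\bigcup_m\mathcal X^m\to\mathcal H$, which need not be symmetric. Given a loss $\ell:\mathcal H\times\mathcal X\to[0,\infty)$, the risk of $h\in\mathcal H$ is $R(h)=\E\ell(h,X)$. We call $(\Alg,\ell,\mathcal P)$ a \emph{problem}. All maps are measurable, and we assume throughout that $\ell(\Alg(S_m),X)$ is square integrable for $m\in\{n-2,n-1,n\}$.

We write $S_n^{-i}$ and $S_n^{-i,-j}$ for the sample with the indicated examples deleted, $\E_i$ for integration over $X_i$ alone, and $\|\cdot\|_q$ for the $q$-norm of a random variable (RV). Sums over $i\ne j$ run over ordered pairs. Throughout,
\[
0<\delta\le 1/e\qquad\text{and}\qquad p=\log(1/\delta)\ge1 .
\]

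\subsection{Risk Estimators}

The deleted and the resubstitution estimates of $R(\Alg(S_n))$ are
\[
\Rdel=\frac1n\sum_{i=1}^n\ell(\Alg(S_n^{-i}),X_i),\qquad
\Rres=\frac1n\sum_{i=1}^n\ell(\Alg(S_n),X_i).
\]

\subsection{Tail Means}

For an integrable RV $Y$ let $Y^*(t)=\inf\{y:\PP(Y>y)\le t\}$. For $t\in(0,1]$ let $\D_t$ be the set of RVs $h$ with $0\le h\le1/t$ and $\E h=1$. The \emph{tail mean} of $Y$, also called the conditional or average value at risk, is
\[
\T_t(Y)=\frac1t\int_0^tY^*(s)\,ds=\sup_{h\in\D_t}\E[hY].
\]
The equality is standard \citep[Chapter~4]{FS16}. When $Y$ is a function of $S_n$, we may and do take $h$ to be a function of $S_n$. The functional $\T_t$ is monotone, subadditive and positively homogeneous. It is nonincreasing in $t$, and $\T_1(Y)=\E Y$. The first formula gives
\begin{equation}\label{eq:T1}
\PP(Y>\T_t(Y))\le t,\qquad\text{and}\qquad
\E[Y\one_\Omega]\le t\,\T_t(Y)\ \text{ if $Y\ge0$ and $\PP(\Omega)\le t$}.
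\end{equation}
Jensen's inequality under the measure $h\,d\PP$ gives
\begin{equation}\label{eq:T2}
\T_t(Y)\le t^{-1/r}\|Y\|_r\quad(1\le r\le\infty),\qquad \T_t(Y)\le\log\big(\E e^Y/t\big).
\end{equation}
For $Y\ge0$ we put
\[
\I_\delta(Y)=\int_\delta^1\sqrt{\T_t(Y)}\,\frac{dt}t,\qquad\text{so that}\qquad \I_\delta(Y)\le p\sqrt{\T_\delta(Y)}.
\]

\section{Notions of Stability for Learning Rules}

We first recall the coefficients of \citet{CG16}, in the form used by \citet{AS19}.

\begin{definition}[$L_q$ Stability Coefficients]
For $1\le q\le\infty$,
\begin{align*}
\beta_q^2(n)&=\frac1n\sum_{i=1}^n\big\|\ell(\Alg(S_n),X)-\ell(\Alg(S_n^{-i}),X)\big\|_q^2,\\
\gamma_q^2(n)&=\frac1n\sum_{i=1}^n\big\|\ell(\Alg(S_n),X_i)-\ell(\Alg(S_n^{-i}),X_i)\big\|_q^2 .
\end{align*}
\end{definition}

Our measure of stability is a random variable rather than a number.

\begin{definition}[Mean Square Influence]
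For $i\ne j$, the influence of $X_j$ on the held-out loss at $X_i$ is
\[
\Delta_{ij}=\ell(\Alg(S_n^{-i}),X_i)-\ell(\Alg(S_n^{-i,-j}),X_i).
\]
With $M_{ij}=\frac14(\Id+\E_i)(\Id+\E_j)$, the mean square influence is
\[
V_n=\frac1{n(n-1)}\sum_{i\ne j}M_{ij}\big[\Delta_{ij}^2\big].
\]
\end{definition}

The operator $M_{ij}$ gives equal weight to keeping and to redrawing each of $X_i$ and $X_j$. It is a contraction in every $r$-norm. Since $X_i$ is independent of $S_n^{-i}$, the triangle inequality gives
\begin{equation}\label{eq:Vbeta}
\|V_n\|_{q/2}\le\frac1{n(n-1)}\sum_{i\neq j}\|\Delta_{ij}\|_q^2=\beta_q^2(n-1),\qquad 2\le q\le\infty .
\end{equation}
Equality holds at $q=2$. For large $q$ the left side can be much smaller, because $V_n$ is large only when the influences are large on average over one sample.

Two simpler RVs measure the spread of the held-out losses and the average effect of one deletion on the risk:
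\[
U_n=\frac1n\sum_{i=1}^n\Big(\ell(\Alg(S_n^{-i}),X_i)-R(\Alg(S_n^{-i}))\Big)^2,\qquad
B_n=\frac1n\sum_{i=1}^nR(\Alg(S_n^{-i}))-R(\Alg(S_n)).
\]
Let $\sigma_q=\|\ell(\Alg(S_{n-1}),X)-R(\Alg(S_{n-1}))\|_q$. For $q\ge2$, the triangle and Jensen inequalities give
\begin{equation}\label{eq:UB}
\|U_n\|_{q/2}\le\sigma_q^2,\qquad \|B_n\|_q\le\beta_q(n),\qquad \|\Rres-\Rdel\|_q\le\gamma_q(n).
\end{equation}
For losses in $[0,1]$ we have $U_n\le1$ and $\sigma_q\le1$.

\section{Main Results}

Our main result assumes no bound on the loss, no growth condition on its moments, and no monotonicity of stability in $n$.

\begin{theorem}[Deleted estimate tail bound]\label{thm:main}
For every problem, with probability at least $1-2\delta$,
\begin{equation}\label{eq:main}
|\Rdel-R(\Alg(S_n))|\le
5\sqrt{\frac{\T_\delta(U_n)\log(1/\delta)}n}
+21\int_\delta^1\sqrt{\T_t(V_n)}\,\frac{dt}t+\T_\delta(|B_n|).
\end{equation}
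\end{theorem}

The first term is a sampling error, of the kind that an independent test set would also incur. The second is the cost of reusing the examples, and is at most $21\log(1/\delta)\sqrt{\T_\delta(V_n)}$. The third accounts for training on $n-1$ examples. The proof, in Section~\ref{sec:proof}, compares each held-out loss with the risk of the same hypothesis. This differs from the approach of \citet{AS19}, who concentrate the estimate and the risk separately. Each of these can fluctuate by $\sqrt n\beta_2$ while their difference stays small.

Bounding the tail means by moments gives the following consequence.

\begin{corollary}[$L_q$ stable rules]\label{cor:Lq}
For every $q\in[2,\infty]$, with probability at least $1-2\delta$,
\[
|\Rdel-R(\Alg(S_n))|\le\delta^{-1/q}\Big(5\sigma_q\sqrt{p/n}+21\min\{q,p\}\,\beta_q(n-1)+\beta_q(n)\Big).
\]
The same holds for $\Rres$ when $\gamma_q(n)$ is added inside the parentheses. For $q=2\log(1/\delta)$, the bound for the deleted estimate is at most
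\begin{equation}\label{eq:simple}
9\sigma_q\sqrt{\frac{\log(1/\delta)}n}+35\,\beta_q(n-1)\log(1/\delta)+2\beta_q(n).
\end{equation}
\end{corollary}

For comparison, we restate the main theorem of \citet{AS19}. They assume that $\beta_q(n)$ is nonincreasing in $n$ and that, for all integers $k\ge1$,
\[
2n\beta_{4k}^2(n-1)+\tfrac2n\|\ell(\Alg(S_{n-1}),X)\|_{4k}^2\le\max\{\sqrt{ku},kw\}
\]
(with an extra factor $4$ on the left for unbounded losses). For any $a>0$, their bound at confidence $1-2\delta$ is
\[
\beta_1(n)+4\sqrt{\big(n\beta_2^2(n-1)+2.2a^2u+1.07a^2w^2\big)\log\tfrac2\delta}+\tfrac43\big(1.46aw+\tfrac1a\big)\log\tfrac2\delta .
\]
Whatever $a$ is, this is at least a constant times $\mathcal E=u^{1/4}p^{3/4}+w^{1/2}p$. Under the same assumptions, taking $k=\lceil p/2\rceil$ shows that the first term of \eqref{eq:simple} is $O(\mathcal E)$ and that the other two are $O(\mathcal E\sqrt{p/n})$. So for $p\le n$ our bound is never worse, up to a constant, and the contribution of stability shrinks by a factor $\sqrt{p/n}$. Compared with the rate of \citet{YL23}, there is no factor $\log n$.

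We turn to optimality. For a class $\mathcal C$ of problems, let $\varepsilon(\mathcal C)$ be the smallest $\varepsilon$ such that $\PP(|\Rdel-R(\Alg(S_n))|>\varepsilon)\le2\delta$ for every problem in $\mathcal C$.

\begin{theorem}[Optimality]\label{thm:lower}
There are absolute constants $c,C>0$ such that, whenever $9\le p\le n/8$,
\[
c\min\big\{1,\sqrt{p/n}+\Psi\big\}\le\varepsilon(\mathcal C)\le C\min\big\{1,\sqrt{p/n}+\Psi\big\}
\]
in each of the following cases.
\begin{enumerate}
\item[(a)] Let $V_0\ge0$ be any integrable RV. The class $\mathcal C$ consists of the problems with losses in $[0,1]$ and $\max\{\T_t(V_n),\T_t(B_n^2)\}\le\T_t(V_0)$ for all $t\in(0,1]$, and $\Psi=\I_\delta(V_0)$.
\item[(b)] Let $Q\subseteq[2,\infty]$ be nonempty and let $(b_q)_{q\in Q}$ be any nonnegative numbers. The class $\mathcal C$ consists of the problems with losses in $[0,1]$ and $\max\{\beta_q(n),\beta_q(n-1)\}\le b_q$ for all $q\in Q$, and
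\[
\Psi=\int_\delta^1\inf_{q\in Q}\big(b_q\,t^{-1/q}\big)\,\frac{dt}t .
\]
\end{enumerate}
\end{theorem}

Part (b) describes the passage from polynomial to exponential tails. A single constraint $\beta_q\le b$ gives $\Psi$ of order $b\min\{q,p\}\delta^{-1/q}$. This is $b/\sqrt\delta$ for mean-square stability and $b\log(1/\delta)$ for $q=\infty$, the known rate under uniform stability. The constraints $\beta_q\le bq^\alpha$ for all finite $q\ge2$ give order $b\log^{1+\alpha}(1/\delta)$, with constants depending on $\alpha>0$.

It is natural to ask whether $V_n$ can be replaced by its observable version
\[
\widehat V_n=\frac1{n(n-1)}\sum_{i\ne j}\Delta_{ij}^2,
\]
which has the same mean. It cannot, even for the zero-one loss.

\begin{proposition}\label{prop:need}
For each $n\ge4$ there is a problem with a symmetric rule and losses in $\{0,1\}$ such that $\max\{\T_t(\widehat V_n),\T_t(|B_n|)\}\le\frac2n\log(12n/t)$ for all $t\in(0,1]$, while $|\Rdel-R(\Alg(S_n))|\ge1/2$ with probability at least $(4n)^{-4}$.
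\end{proposition}

With $\widehat V_n$ in place of $V_n$ and $\delta=(4n)^{-4}/3$, the right side of \eqref{eq:main} would be $O(n^{-1/2}\log^{3/2}n)$ for this problem, so the bound would be false. Theorem~\ref{thm:lower} and Proposition~\ref{prop:need} are proved in Appendices~\ref{app:lower} and~\ref{app:need}.

\section{Main Tool}\label{sec:tool}

In this section $X_1,\dots,X_n$ are independent but need not have the same law. Let $Z_i$ and $Z_{ij}$, for $i\neq j$, be square-integrable functions of $S_n$ such that $Z_{ij}$ does not depend on $X_j$. Put
\[
g_i=Z_i-\E_iZ_i,\qquad F=\sum_{i=1}^ng_i,\qquad U=\sum_{i=1}^ng_i^2,\qquad
V=\sum_{i\ne j}M_{ij}\big[(Z_i-Z_{ij})^2\big].
\]

\subsection{A Second-Order Exponential Efron-Stein Inequality}

A first-order Efron-Stein inequality for $F$ adds the effects of $X_j$ on all the summands and then squares the total. In $V$ each effect is squared before the sum is taken, which can save a factor $n$.

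\begin{theorem}\label{thm:es}
For both choices of sign,
\begin{equation}\label{eq:es}
\T_\delta(\pm F)\le5\sqrt{p\,\T_\delta(U)}+21\,\I_\delta(V).
\end{equation}
Moreover, for $4\le q<\infty$,
\begin{equation}\label{eq:esq}
\|F\|_q\le2\sqrt q\,\|\sqrt U\|_q+40q\,\|\sqrt V\|_q .
\end{equation}
\end{theorem}

The theorem also covers the replacement setting of \citet{YL23}. Suppose that $\E_ig_i=0$, that $\|\E[g_i\mid X_i]\|_q\le M$, and that redrawing any $X_j$ with $j\ne i$ changes $g_i$ by at most $\beta$ in $q$-norm. Take $Z_i=g_i$ and $Z_{ij}=\E_jg_i$, so that $\|\sqrt V\|_q\le n\beta$. Martingale differences satisfy $\|\sum_jd_j\|_q^2\le(q-1)\sum_j\|d_j\|_q^2$ \citep{Rio09}, and revealing $X_i$ first gives $\|g_i\|_q\le M+\sqrt{qn}\,\beta$. Hence
\[
\|F\|_q\le2M\sqrt{qn}+42qn\beta\qquad(4\le q<\infty),
\]
again with no factor $\log n$.

\subsection{The Smooth and the Rough Part of $F$}

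We work in the space of square-integrable functions of $S_n$, with $\ip fg=\E[fg]$. The operators $D_i=\Id-\E_i$ are commuting orthogonal projections. Define
\[
L=\sum_{i=1}^nD_i,\qquad P_\rho=\prod_{i=1}^n\big(\rho\,\Id+(1-\rho)\E_i\big),\quad 0\le\rho\le1 .
\]
The Hoeffding decomposition \citep[Section~8.3]{OD14} splits the space into orthogonal components of degrees $m=0,\dots,n$. The component of degree zero consists of the constants. On degree $m$, the operators $L$ and $P_\rho$ multiply by $m$ and $\rho^m$. In particular, $L$ is invertible on centered functions. The operator $P_\rho$ is a self-adjoint averaging operator, so it maps $\D_t$ into itself, and
\begin{equation}\label{eq:contract}
\T_t(P_\rho Y)\le\T_t(Y),\qquad\|P_\rho Y\|_q\le\|Y\|_q .
\end{equation}
Since $\E F=0$, we may define $W=F-L^{-1}F$. Then $\E W=0$, and
\begin{equation}\label{eq:split}
F=2P_{1/2}F+W-2P_{1/2}W+\int_{1/2}^1P_\rho W\,\frac{d\rho}{\rho^2}.
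\end{equation}
Indeed, in degree one $W$ vanishes and $2P_{1/2}$ is the identity. In degree $m\ge2$, the right side multiplies the component of $F$ by
\[
2^{1-m}+\frac{m-1}m\,(1-2^{1-m})\Big(1+\frac1{m-1}\Big)=1 .
\]
The smooth part $P_{1/2}F$ is a conditional expectation of a Rademacher sum. Representations of this type are used by \citet{IHV20}. This one gives the next lemma, proved in Appendix~\ref{app:smooth}.

\begin{lemma}\label{lem:smooth}
We have $\T_\delta(\pm P_{1/2}F)\le\frac52\sqrt{p\,\T_\delta(U)}$. For $2\le q<\infty$ we have $\|P_{1/2}F\|_q\le\sqrt q\,\|\sqrt U\|_q$.
\end{lemma}

\subsection{A Tail Bound for $W$}

Two lemmas control the rough part $W$. The first says that testing $W$ against $Lu$ involves $V$ only on the support of $u$.

\begin{lemma}\label{lem:local}
For every square-integrable $u$,
\[
|\ip W{Lu}|\le4\,\|Lu\|_2\,\big(\E[V\one_{\{u\ne0\}}]\big)^{1/2}.
\]
\end{lemma}

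The second is the obstacle decomposition mentioned in the introduction, in the form we need. It lowers the height of a density by subtracting $Lu$, where $u$ has small support.

\begin{lemma}\label{lem:obstacle}
Let $0<s<t\le1$ and $h\in\D_s$. There are $\mu\in\D_t$ and a square-integrable $u$ such that
\[
h=\mu+Lu,\qquad\PP(u\ne0)\le t,\qquad\|Lu\|_2^2\le\frac1s-\frac1t .
\]
\end{lemma}

The proofs are in Appendices~\ref{app:local} and~\ref{app:obstacle}. Together the lemmas give a recursion, similar in form to the rearranged good-$\lambda$ inequalities of \citet{BK86}.

\begin{proposition}\label{prop:rec}
For $0<s<t\le1$,
\[
\T_s(\pm W)\le\T_t(\pm W)+4\sqrt{(t/s-1)\,\T_t(V)} .
\]
Consequently $\T_\delta(\pm W)\le4\sqrt{e-1}\;\I_\delta(V)$.
\end{proposition}

\begin{proof}
Decompose $h\in\D_s$ as in Lemma~\ref{lem:obstacle}. By Lemma~\ref{lem:local} and \eqref{eq:T1},
\[
\pm\E[hW]=\pm\E[\mu W]\pm\ip W{Lu}\le\T_t(\pm W)+4\sqrt{1/s-1/t}\,\sqrt{t\,\T_t(V)} .
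\]
Taking the supremum over $h$ proves the first claim.

Let $k=\lfloor p\rfloor$, $a=p/k\in[1,2]$ and $t_l=\delta e^{al}$, so that $t_0=\delta$ and $t_k=1$. Add the inequalities for the pairs $(t_{l-1},t_l)$. Since $\T_1(\pm W)=0$ and $\T_t(V)$ is nonincreasing in $t$,
\[
\T_\delta(\pm W)\le4\sqrt{e^a-1}\sum_{l=1}^k\sqrt{\T_{t_l}(V)}\le\frac{4\sqrt{e^a-1}}a\,\I_\delta(V).
\]
The function $(e^a-1)/a^2=\sum_{m\ge1}a^{m-2}/m!$ is convex. It is at most $e-1$ at $a=1$ and at $a=2$, hence on all of $[1,2]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:es}]
The terms of \eqref{eq:split} that contain $W$ have total absolute weight $1+2+\int_{1/2}^1\rho^{-2}d\rho=4$. By subadditivity and \eqref{eq:contract},
\[
\T_\delta(\pm F)\le2\T_\delta(\pm P_{1/2}F)+4\max\{\T_\delta(W),\T_\delta(-W)\}.
\]
Lemma~\ref{lem:smooth}, Proposition~\ref{prop:rec} and $16\sqrt{e-1}<21$ give \eqref{eq:es}.

In the same way, $\|F\|_q\le2\sqrt q\|\sqrt U\|_q+4\|W\|_q$. By Proposition~\ref{prop:rec} and \eqref{eq:T1}, we have $|W|^*(2s)\le4\sqrt{e-1}\,\I_s(V)$ for $s\le1/e$. As $|W|^*$ is nonincreasing,
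\[
\E|W|^q\le e\int_0^{1/e}|W|^*(2s)^q\,ds\le e\,\big(4\sqrt{e-1}\big)^q\int_0^1\I_s(V)^q\,ds .
\]
Hardy's inequalities state that the maps $f\mapsto\int_s^1f(t)\,dt/t$ and $f\mapsto s^{-1}\int_0^sf(t)\,dt$ have norms at most $r$ and $r/(r-1)$ on $L_r(0,1)$. Apply the first with $r=q$ and the second with $r=q/2\ge2$. This gives
\[
\|W\|_q\le4e^{1/4}\sqrt{2(e-1)}\;q\,\|\sqrt V\|_q\le10q\,\|\sqrt V\|_q,
\]
and \eqref{eq:esq} follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Write $\Rdel-R(\Alg(S_n))=\mathrm I+\mathrm{II}$, where
\[
\mathrm I=\frac1n\sum_{i=1}^n\Big(\ell(\Alg(S_n^{-i}),X_i)-R(\Alg(S_n^{-i}))\Big),\qquad \mathrm{II}=B_n .
\]

\subsection{Upper Bounding Term I}

We apply Theorem~\ref{thm:es} with
\[
Z_i=\ell(\Alg(S_n^{-i}),X_i),\qquad Z_{ij}=\ell(\Alg(S_n^{-i,-j}),X_i).
\]
The RV $Z_{ij}$ does not depend on $X_j$, and $\E_iZ_i=R(\Alg(S_n^{-i}))$. Hence $F=n\,\mathrm I$, $U=nU_n$ and $V=n(n-1)V_n$. Dividing \eqref{eq:es} by $n$ gives
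\[
\T_\delta(\pm\mathrm I)\le5\sqrt{p\,\T_\delta(U_n)/n}+21\,\I_\delta(V_n).
\]

\subsection{Adding Term II}

We have $\T_\delta(\pm\mathrm{II})\le\T_\delta(|B_n|)$. By subadditivity, $\T_\delta(\pm(\mathrm I+\mathrm{II}))$ is at most the right side of \eqref{eq:main}. Applying \eqref{eq:T1} once for each sign proves the theorem.\qed

\subsection{Proof of Corollary~\ref{cor:Lq}}

By \eqref{eq:T2}, \eqref{eq:Vbeta} and \eqref{eq:UB},
\begin{equation}\label{eq:tomoments}
\sqrt{\T_t(U_n)}\le t^{-1/q}\sigma_q,\qquad
\sqrt{\T_t(V_n)}\le t^{-1/q}\beta_q(n-1),\qquad
\T_t(|B_n|)\le t^{-1/q}\beta_q(n).
\end{equation}
Also $\int_\delta^1t^{-1/q}\,dt/t\le\min\{q,p\}\delta^{-1/q}$. Substituting in \eqref{eq:main} proves the first claim. For $\Rres$, add $\T_\delta(|\Rres-\Rdel|)\le\delta^{-1/q}\gamma_q(n)$ to the tail means before applying \eqref{eq:T1}. For $q=2p$ we have $\delta^{-1/q}=\sqrt e$, which gives \eqref{eq:simple}.\qed

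\section{Example (Application to Weakly Regularized Ridge Regression)}\label{sec:ridge}

Let the examples be pairs $(x,Y)\in\mathbb R^d\times\mathbb R$ with $\|x\|\le1$ and $\E\exp(Y^2/K^2)\le2$ for some $K>0$. The responses may be unbounded, and we assume no model linking them to the covariates. Put $\tau=n\lambda$, and on a sample $T$ let
\[
\Alg(T)=\operatorname*{argmin}_{w\in\mathbb R^d}\ \sum_{(x,y)\in T}(y-w^\top x)^2+\tau\|w\|^2 .
\]
As in the usual leave-one-out formulas, $\tau$ stays fixed when examples are deleted. We evaluate predictions by a loss $\ell(w,(x,y))=\varphi(w^\top x,y)\ge0$, where $\varphi$ is $1$-Lipschitz in its first argument and $\varphi(y,y)=0$. The absolute loss and the Huber loss with unit threshold are examples. The squared loss, which \citet{AS19} use in their example, is not covered here.

\begin{corollary}\label{cor:ridge}
If $p\le n$ and $\lambda\ge50\log(n/\delta)/n$, then with probability at least $1-2\delta$,
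\[
|\Rdel-R(\Alg(S_n))|\le200K\sqrt{\frac{\log(1/\delta)}n}.
\]
\end{corollary}

The proof is in Appendix~\ref{app:ridge}. The bound depends on neither $d$ nor $\lambda$. The reason is that $\sqrt{V_n}$ has order at most $K/\sqrt{n\tau}$, even though single influences can have order $K/\tau$.

No bound that uses only the $L_q$ stability coefficients and the range of the loss can give this result. Take $n$ large, $\delta=n^{-2}$, $\tau=150\log n$, $Y=1$ and the absolute loss. Let $x$ be uniform on the standard basis of $\mathbb R^d$, with $d=\lceil n/\tau\rceil$. The loss at a basis vector seen $N$ times is $\tau/(N+\tau)\in[0,1]$. By Markov's inequality, with probability at least $1/(2d)$ the deleted covariate equals the test covariate and occurs at most $2\tau$ more times in the sample. The deletion then changes the loss by at least $1/(12\tau)$. At sample sizes $n$ and $n-1$ we therefore have
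\[
\beta_q\ge\frac{(2n)^{-1/q}}{12\tau}\qquad\text{for all }q\in[1,\infty].
\]
Now apply Lemma~\ref{lem:construct} of Appendix~\ref{app:lower} with $\omega=(12\tau)^{-1}\one_{(0,1/(2n)]}$. It gives another problem, with losses in $[0,1]$ and no larger coefficients at these sample sizes, whose error exceeds a positive absolute constant with probability more than $2\delta$. For the ridge problem itself, Corollary~\ref{cor:ridge} gives $O(\sqrt{\log n/n})$.

\section{Concluding Remarks}

The tail of the deleted estimate can be controlled without controlling each influence. The tail of the mean square influence is enough, and $\I_\delta(V_n)$ is the optimal way for it to enter the bound. Theorem~\ref{thm:es} is not tied to single deletions. For example, taking $Z_i$ to be the loss at $X_i$ of the hypothesis trained without the fold of $X_i$ compares $k$-fold cross-validation with the average risk of the $k$ fitted hypotheses.

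Two questions remain open. First, our optimality statements concern the worst case over a class. For particular rules, a Hanson--Wright type bound involving the operator norm of the random matrix $(\Delta_{ij})$ could be smaller. Second, the tail means of $V_n$ are population quantities, as are the coefficients $\beta_q$. Proposition~\ref{prop:need} rules out the most direct empirical substitute, and it would be useful to know for which rules that substitute is valid.

\appendix

\section{Proof of Lemma~\ref{lem:smooth}}\label{app:smooth}

Let $(X_i')$ be an independent copy of $S_n$, and let $\epsilon=(\epsilon_i)$ be independent uniform signs, independent of both samples. Form $\tilde S$ by keeping $X_i$ when $\epsilon_i=1$ and using $X_i'$ otherwise. Then $\tilde S$ has the law of $S_n$ and is independent of $\epsilon$, and $P_{1/2}f=\E[f(\tilde S)\mid S_n]$. On $\{\epsilon_i=-1\}$ we have $\E[g_i(\tilde S)\mid S_n,\epsilon]=0$, because $\E_ig_i=0$. Therefore
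\[
P_{1/2}F=\E[Y\mid S_n],\qquad\text{where}\qquad Y=\sum_i\epsilon_ig_i(\tilde S).
\]
Jensen's inequality, followed by Khintchine's inequality given $\tilde S$, proves the moment bound.

Let $\xi=Y/\sqrt{U(\tilde S)}$, with $0/0=0$. Then $\E e^{a\xi}\le e^{a^2/2}$ for all real $a$. Averaging over a centered Gaussian $a$ of variance $1/2$ gives $\E e^{\xi^2/4}\le\sqrt2$. For $h=h(S_n)\in\D_\delta$, \eqref{eq:T2} then gives $\E[h\xi^2]\le4p+2\log2\le6p$. By \eqref{eq:contract}, $\E[hU(\tilde S)]=\E[hP_{1/2}U]\le\T_\delta(U)$. The Cauchy--Schwarz inequality now yields
\[
|\E[hP_{1/2}F]|=|\E[hY]|\le\sqrt{6p\,\T_\delta(U)},
\]
and $\sqrt6<5/2$.\qed

\section{Proof of Lemma~\ref{lem:local}}\label{app:local}

Write $\Delta_{ij}=Z_i-Z_{ij}$. Since $D_i^2=D_i$ and $D_jZ_{ij}=0$,
\[
LW=LF-F=\sum_{i\ne j}D_jD_iZ_i=\sum_{i\ne j}D_iD_j\Delta_{ij}.
\]
Hence $\ip W{Lu}=\sum_{i\ne j}\ip{\Delta_{ij}}{D_iD_ju}$.

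Let $S^i$, $S^j$ and $S^{ij}$ be obtained from $S=S_n$ by replacing the indicated coordinates with those of one independent copy of $S$. Put
\[
u_{ij}=u(S)-u(S^i)-u(S^j)+u(S^{ij}).
\]
Then $\E[u_{ij}\mid S]=D_iD_ju$, so $\ip W{Lu}=\sum_{i\ne j}\E[\Delta_{ij}(S)u_{ij}]$. Exchanging $X_i$ or $X_j$ with its copy preserves the joint law and changes the sign of $u_{ij}$. It follows that $\E u_{ij}^2=4\E[u(S)u_{ij}]=4\ip u{D_iD_ju}$. Adding the nonnegative terms with $i=j$ gives
\begin{equation}\label{eq:hess}
\sum_{i\ne j}\E u_{ij}^2\le4\sum_{i,j}\ip u{D_iD_ju}=4\|Lu\|_2^2 .
\end{equation}

Let $\Omega=\{u\ne0\}$, and let $\chi_{ij}$ count how many of $S,S^i,S^j,S^{ij}$ lie in $\Omega$. Then $u_{ij}=0$ unless $\chi_{ij}\ge1$, and $\E[\chi_{ij}\mid S]=4M_{ij}\one_\Omega$. Moving the conditional expectations in $M_{ij}$ to the other factor, we get
\begin{equation}\label{eq:corner}
\sum_{i\ne j}\E[\Delta_{ij}^2\chi_{ij}]=4\sum_{i\ne j}\E\big[\one_\Omega\, M_{ij}[\Delta_{ij}^2]\big]=4\E[V\one_\Omega].
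\end{equation}
By the Cauchy--Schwarz inequality, $|\ip W{Lu}|^2$ is at most the product of the left sides of \eqref{eq:hess} and \eqref{eq:corner}.\qed

\section{Proof of Lemma~\ref{lem:obstacle}}\label{app:obstacle}

If $t=1$, take $\mu=1$ and $u=L^{-1}(h-1)$. Then $\|Lu\|_2^2=\E h^2-1\le1/s-1$.

Let $t<1$. On the closed convex cone of nonnegative square-integrable functions, consider the continuous convex functional
\[
J(u)=\tfrac12\ip u{Lu}+\ip{1/t-h}u .
\]
Since $\ip u{Lu}\ge\|u-\E u\|_2^2$ and $\E h=1$,
\[
J(u)\ge\tfrac12\|u-\E u\|_2^2-\|h\|_2\|u-\E u\|_2+(1/t-1)\E u .
\]
On the cone we have $\E u\ge0$, so $J(u)\to\infty$ as $\|u\|_2\to\infty$. By weak compactness and weak lower semicontinuity, $J$ has a minimizer $u\geq0$.

Put $\mu=h-Lu$, so that $\E\mu=1$ and the gradient of $J$ at $u$ is $1/t-\mu$. Adding a small nonnegative function to $u$ shows that $\mu\le1/t$. Rescaling $u$ shows that $\ip{1/t-\mu}u=0$. Hence $\mu=1/t$ on $\Omega=\{u>0\}$. Outside $\Omega$ we have $Lu=-\sum_i\E_iu\le0$, so $\mu\ge h\ge0$ there. Thus $\mu\in\D_t$, and $\PP(\Omega)/t\le\E\mu=1$.

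It remains to bound $Lu=h-\mu$. Both on $\Omega$ and outside it, $h\le(t/s)\mu$. So $h=\zeta\mu$ with $0\le\zeta\le t/s$. Then $\E[\mu\zeta]=1$ and $\E[\mu\zeta^2]\le t/s$, and
\[
\|h-\mu\|_2^2=\E[\mu^2(\zeta-1)^2]\le\frac1t\,\E[\mu(\zeta-1)^2]\le\frac1t\Big(\frac ts-1\Big).
\]
This is the required bound.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The lower bounds rest on one construction. The device of taking a maximum over many rare features appears in the lower bound of \citet{Dew26} for uniform stability. Here we let the sensitivity vary with the rarity of the feature.

\begin{lemma}\label{lem:construct}
Let $9\le p\le n/8$, and let $\omega:(0,1)\to[0,\infty)$ be nonincreasing. There is a problem with a symmetric rule and losses in $[0,1]$ such that, for all $q\in[1,\infty]$ and $t\in(0,1]$,
\[
\max\{\beta_q(n),\beta_q(n-1)\}\le\|\omega\|_{L_q(0,1)},\qquad
\max\{\T_t(V_n),\T_t(B_n^2)\}\le\frac1t\int_0^t\omega^2,
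\]
and, with probability greater than $2\delta$,
\[
\Rdel-R(\Alg(S_n))\ge\frac1{12}\min\Big\{1,\int_{e^8\delta}^1\omega(t)\,\frac{dt}t\Big\}.
\]
\end{lemma}

\begin{proof}
\emph{Parameters.} Let $N$ be binomial with parameters $n$ and $1/2$. Put $k=\lfloor n/4\rfloor$ and $\pi_l=\PP(N\le k-l)$ for $0\le l\le k$. Hoeffding's inequality gives $\pi_0\le e^{-n/8}\le1/4$. Set $m=\lfloor1/(2\pi_0)\rfloor$ and $t_l=m\pi_l$, so that $1/4\le t_0\le1/2$. The identity $\PP(N=j-1)/\PP(N=j)=j/(n-j+1)$ implies, for $1\le j\le k$,
\[
\frac j{n+1}\,\PP(N\le j)\le\PP(N\le j-1)\le\frac13\,\PP(N\le j).
\]
Thus $t_{l+1}\le t_l/3$ for $l<k$, and $t_{l+1}\ge t_l/8$ whenever $k-l>n/8$.

Let $r$ be the largest index with $t_r>4\delta$. Then $3^r<1/(8\delta)$, so $r<p-1$ and $k-r>n/8$. Hence $t_{l+1}\ge t_l/8$ for all $l\le r$. From $8^{-r-1}/4\le t_{r+1}\le4\delta\le4e^{-9}$ we get $r\ge2$. Also $t_{r-2}\le8^3\cdot4\delta\le e^8\delta$.

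\emph{The problem.} Let $X$ be uniform on $\{0,1\}^m$. Hypotheses are functions $f:\{0,1\}^m\to[0,1]$, and $\ell(f,x)=f(x)$. Define the \emph{level} $l_a(T)$ of coordinate $a$ in a sample $T$ as $k$ minus the number of examples in $T$ whose $a$th coordinate is zero. The rule is
\[
\Alg(T)(x)=\max_{a\le m}\psi(l_a(T))\,x_a,\qquad
\psi(l)=\min\Big\{1,\sum_{j=0}^{l-2}\omega(t_j)\Big\},
\]
where $\psi(l)=0$ for $l\le1$.

\emph{Stability.} Let $\Lambda=\max_al_a(S_n)$. Put $\Gamma=\omega(t_\Lambda)$ if $\Lambda\ge0$, and $\Gamma=0$ otherwise. A union bound gives $\PP(\Lambda\ge l)\le t_l$. Hence $\PP(\Lambda\ge0,\ t_\Lambda\le t)\le t$ for all $t$, and so $\Gamma^*\le\omega$.

Let $T$ be $S_n$ with one or two examples deleted. Its levels are at most $\Lambda+2$, and adding an arbitrary example lowers each level by zero or one. Since $\omega(t_j)$ is nondecreasing in $j$, this addition changes the hypothesis by at most $\Gamma$ at every $x$. Consequently $V_n\le\Gamma^2$ and $|B_n|\le\Gamma$, and both stability coefficients are at most $\|\Gamma\|_q$. This proves the first two claims.

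\emph{The error.} Consider the event that one coordinate $a$ has level at least $r$ in $S_n$ and all the others have negative level. Its probability is
\[
m\pi_r(1-\pi_0)^{m-1}\ge t_r(1-t_0)\ge t_r/2>2\delta .
\]
On this event the other coordinates have weight zero in $\Alg(S_n)$ and in each $\Alg(S_n^{-i})$. With $v=\psi(l_a(S_n))$, the risk is $v/2$. At least $3n/4$ examples have $a$th coordinate equal to one, and deleting such an example leaves the level of $a$ unchanged. So $\Rdel\ge3v/4$, and the error is at least $v/4\ge\psi(r)/4$.

Finally, put $t_{-1}=1$. For $0\le j\le r-2$ we have $\omega\le\omega(t_j)$ on $(t_j,t_{j-1})$ and $t_{j-1}/t_j\le8$. Therefore
\[
\int_{e^8\delta}^1\omega(t)\,\frac{dt}t\le(\log8)\sum_{j=0}^{r-2}\omega(t_j),
\]
and $\log8<3$ completes the proof.
\end{proof}

We now prove the theorem. In case (b), write $\phi(s)=\inf_{q\in Q}b_qe^{s/q}$, so that $\Psi=\int_0^p\phi(s)\,ds$. The function $\phi$ is nondecreasing, and $\phi(s+a)\le e^{a/2}\phi(s)$ for $a\ge0$.

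\paragraph{Upper bounds.}
The error never exceeds one, and $U_n\le1$. In both cases $\I_\delta(V_n)\le\Psi$, by the definition of the class in (a) and by \eqref{eq:tomoments} in (b). In case (a), $t\,\T_t(V_0)$ is nondecreasing in $t$, so
\[
\T_\delta(|B_n|)\le\sqrt{\T_\delta(B_n^2)}\le\sqrt{\T_\delta(V_0)}\le\sqrt e\int_\delta^{e\delta}\sqrt{\T_t(V_0)}\,\frac{dt}t\le\sqrt e\,\Psi .
\]
In case (b), $\T_\delta(|B_n|)\le\phi(p)\le\sqrt e\int_{p-1}^p\phi\le\sqrt e\,\Psi$. Now apply Theorem~\ref{thm:main}.

\paragraph{The sampling term.}
A constant rule whose loss is a fair bit belongs to every class in the theorem. Its error is $(2n)^{-1}\sum_i\epsilon_i$, for independent uniform signs $\epsilon_i$. Partition the signs into $k=\lfloor(p-1)/3\rfloor\ge p/6$ blocks, each of size at least $n/(2k)$. By the Paley--Zygmund inequality and symmetry, a sum of $j$ signs is at least $\sqrt j/2$ with probability at least $3/32>e^{-3}$. This happens in every block with probability at least $e^{-(p-1)}>2\delta$. Hence
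\[
\varepsilon(\mathcal C)\ge\sqrt{k/(32n)}\ge\sqrt{p/(192n)} .
\]
It remains to find, in each case, a function $\omega$ for which the problem of Lemma~\ref{lem:construct} lies in $\mathcal C$ and $\Psi$ is at most an absolute constant times $\int_{e^8\delta}^1\omega(t)\,dt/t$.

\paragraph{Case (a).}
Let $\eta=2e^8\delta<1$. Define $\omega(t)^2=\T_\eta(V_0)$ for $t\le\eta$ and $\omega(t)^2=V_0^*(t)$ for $t>\eta$. Then $\omega$ is nonincreasing and $t^{-1}\int_0^t\omega^2\le\T_t(V_0)$, with equality for $t\ge\eta$. So the problem lies in $\mathcal C$.

Every nonnegative nonincreasing function satisfies $(\int_0^t\omega^2)^{1/2}\le\frac12\int_0^t\omega(s)s^{-1/2}ds$. Indeed, equality holds for indicators of intervals $(0,a)$, and Minkowski's inequality extends the bound to their mixtures. By Fubini's theorem,
\[
\int_\eta^1\sqrt{\T_t(V_0)}\,\frac{dt}t\le\int_0^1\frac{\omega(s)\,ds}{\sqrt{s\max\{s,\eta\}}}=2\omega(\eta)+\int_\eta^1\omega(s)\,\frac{ds}s .
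\]
For $t\le\eta$ we have $\T_t(V_0)\le\omega(\eta)^2\eta/t$. So the range $\delta\le t\le\eta$ contributes at most $2\sqrt{\eta/\delta}\,\omega(\eta)=2\sqrt2e^4\omega(\eta)$ to $\Psi$. Since $\omega(\eta)\log2=\int_{e^8\delta}^\eta\omega(s)\,ds/s$, the claim follows.

\paragraph{Case (b).}
If $\inf_qb_q=0$, then $\Psi=0$ and there is nothing to prove. Otherwise $\log\phi$ is finite, and it is concave because it is an infimum of affine functions. Let $p'=p-8\ge1$, and let $s_0\in[0,p')$ maximize $(p'-s)\phi(s)$ on $[0,p']$. The right derivative of $\log\phi$ at $s_0$ is at most $1/(p'-s_0)$. If $s_0>0$, the left derivative is at least this number. By concavity, $\phi(s)\le\phi(s_0)\exp\big(\frac{s-s_0}{p'-s_0}\big)$ on $[0,p']$, and so
\[
\int_0^{p'}\phi\le e\,(p'-s_0)\phi(s_0).
\]
Moreover, $\int_{p'}^p\phi\le8e^{9/2}\phi(p'-1)\le8e^{9/2}\int_0^{p'}\phi$. Thus $\Psi$ is at most an absolute constant times $(p'-s_0)\phi(s_0)$.

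Take $\omega(t)=\phi(s_0)\one_{\{t\le e^{-s_0}\}}$. Then $\|\omega\|_{L_q(0,1)}=\phi(s_0)e^{-s_0/q}\le b_q$ for every $q\in Q$, so the problem lies in $\mathcal C$. Also $\int_{e^8\delta}^1\omega(t)\,dt/t=(p'-s_0)\phi(s_0)$.\qed

\section{Proof of Proposition~\ref{prop:need}}\label{app:need}

Choose a prime $m\in[2n,4n]$, and let $X$ be uniform on the field $\mathbb F_m$. We treat samples as multisets and put
\[
\Phi(T)=\sum_{x\in T}(x,x^2,x^3,x^4)\in\mathbb F_m^4 .
\]
Fix a most likely value of $\Phi(S_n)$, and call a multiset of size $n$ a \emph{codeword} if $\Phi$ takes this value on it. Then $S_n$ is a codeword with probability at least $m^{-4}\ge(4n)^{-4}$. Since $m>4$, Newton's identities show that a multiset of size four is determined by its first four power sums. Hence two codewords that share $n-4$ elements are equal.

Hypotheses are subsets $H\subseteq\mathbb F_m$, and $\ell(H,x)=\one_{\{x\notin H\}}$. If a sample has at least $n-2$ elements and is contained in a codeword, that codeword is unique, and the rule returns its set of values. Otherwise the rule returns the empty set. When $S_n$ is a codeword, $\Rdel=0$ and $R(\Alg(S_n))\ge1-n/m\ge1/2$.

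For any $S_n$, at most one codeword $C$ shares $n-2$ or more elements with $S_n$. If there is none, then $\widehat V_n=B_n=0$. If there is one, the multiset difference $S_n\setminus C$ has at most two elements. Deleting $X_j$ from a subsample can affect its containment in $C$ only when the value of $X_j$ occurs in $S_n\setminus C$. There are at most $2N$ such indices $j$, where $N$ is the largest multiplicity in $S_n$. So $\widehat V_n\le2N/n$ and $|B_n|\le2N/n$. Finally,
\[
\E e^N\le m\Big(1+\frac{e-1}m\Big)^n\le3m\le12n,
\]
and \eqref{eq:T2} gives $\T_t(N)\le\log(12n/t)$.\qed

\section{Ridge Regression: Proof of Corollary~\ref{cor:ridge}}\label{app:ridge}

For a set $I$ of at most two indices, let $w_I$ be the ridge solution with those examples deleted, and let $G_I=\tau\Id+\sum_{k\notin I}x_kx_k^\top$. We omit $I$ when it is empty. Put
\[
\Sigma=\E[xx^\top],\qquad r_i=Y_i-w^\top x_i,\qquad m^2=\E Y^2+\frac1n\sum_iY_i^2 .
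\]
Let $\kappa$ be the smallest number that is at least one and satisfies $n\Sigma\preceq\kappa G$. Since $\tau\ge50$, we have $\kappa\le n$ and $G\preceq2G_I$.

\paragraph{Bounds on a fixed sample.}
The normal equations and comparison with the zero vector give
\[
w-w_I=G_I^{-1}\sum_{i\in I}r_ix_i,\qquad w_I^\top G_Iw_I\le\sum_iY_i^2,\qquad\sum_ir_i^2\le nm^2 .
\]
Using $n\Sigma\preceq2\kappa G_I$, we get for every $\|z\|\le1$
\begin{equation}\label{eq:pop}
\int(y-w_I^\top x)^2\,d\mathcal P\le2\E Y^2+2w_I^\top\Sigma w_I\le4\kappa m^2,\qquad
\int(x^\top G_I^{-1}z)^2\,d\mathcal P\le\frac{2\kappa}{n\tau}.
\end{equation}
The Sherman--Morrison formula gives $G_{ij}^{-1}x_i=(1+x_i^\top G_{ij}^{-1}x_i)G_j^{-1}x_i$. For fixed $j$ it follows that
\[
\sum_{i:\,i\ne j}(x_i^\top G_{ij}^{-1}z)^2\le4\sum_{i:\,i\ne j}(x_i^\top G_j^{-1}z)^2\le4z^\top G_j^{-1}z\le\frac4\tau .
\]
Let $\nu_i$ be the equal mixture of $\mathcal P$ and the point mass at $(x_i,Y_i)$. The last two displays yield
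\begin{equation}\label{eq:row}
\sum_{i:\,i\ne j}\int(x^\top G_{ij}^{-1}z)^2\,d\nu_i(x,y)\le\frac{3\kappa}\tau .
\end{equation}

Adding an example $(x,y)$ to $S_n^{-i,-j}$ moves the solution by
\[
\frac{G_{ij}^{-1}x\,(y-w_{ij}^\top x)}{1+x^\top G_{ij}^{-1}x},
\]
and $\|w-w_{ij}\|\le|r_i|+|r_j|$. So when the $i$th example is set to $(x',y')$ and the $j$th to $(x,y)$,
\[
\Delta_{ij}^2\le3\,(x'^\top G_{ij}^{-1}x)^2\big[(y-w^\top x)^2+r_j^2+r_i^2\big],
\]
where $w$, $r_i$ and $r_j$ still refer to the original sample. The integral of the left side against $\nu_i\otimes\nu_j$ is $M_{ij}[\Delta_{ij}^2]$. We apply \eqref{eq:row} to the first two terms in the bracket, and the same inequality with $i$ and $j$ exchanged to the third. With \eqref{eq:pop}, this gives
\[
n(n-1)V_n\le\frac{9\kappa}\tau\Big(\frac{nm^2+4n\kappa m^2}2+2nm^2\Big).
\]
The loss is at most the absolute residual, and $|Y_i-w_i^\top x_i|\le2|r_i|$. By \eqref{eq:pop} and the Lipschitz property, $R(w_i)^2\le4\kappa m^2$ and $|R(w_i)-R(w)|\le|r_i|\sqrt{2\kappa/(n\tau)}$. Altogether,
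\begin{equation}\label{eq:ridge3}
V_n\le\frac{81\kappa^2m^2}{n\tau},\qquad U_n\le8\kappa^2m^2,\qquad B_n^2\le\frac{2\kappa^2m^2}{n\tau}.
\end{equation}

\paragraph{The tail of $\kappa^2m^2$.}
We use the following matrix Bernstein inequality \citep[Theorem~7.7.1]{Tro15}. Let $H_k$ be independent centered symmetric matrices with $\lambda_{\max}(H_k)\le b$ and $\sum_k\E H_k^2\preceq\Theta$, and let $v=\|\Theta\|>0$. Then for $s\ge\sqrt v+b/3$,
\[
\PP\Big(\lambda_{\max}\Big(\sum_kH_k\Big)\ge s\Big)\le\frac{4\operatorname{tr}\Theta}v\exp\Big(-\frac{s^2/2}{v+bs/3}\Big).
\]
Let $\bar G=n\Sigma+\tau\Id$, $\xi_k=\bar G^{-1/2}x_k$ and $H_k=\E[\xi_k\xi_k^\top]-\xi_k\xi_k^\top$. Since $\|\xi_k\|^2\le1/\tau$, we may take $b=1/\tau$, and $\sum_k\E H_k^2\preceq(n/\tau)\E[\xi_1\xi_1^\top]$. The last matrix has norm at most $1/\tau$ and trace at most $n/\tau^2$. Let $\Theta$ be this matrix with its largest eigenvalue raised to $1/\tau$, and take $s=1/2$. With probability at least $1-4(1+n/\tau)e^{-3\tau/28}$ we get $G\succeq\bar G/2$. Hence
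\[
\PP(\kappa>2)\le8ne^{-\tau/10}\le8\delta^5/n^4 .
\]
The assumption on $Y$ gives $\E Y^2\le K^2\log2$ and $\E Y^4\le2K^4$, so $\|m^2\|_2\le3K^2$. By \eqref{eq:T2}, $\T_\delta(\sum_iY_i^2/K^2)\le n\log2+p$. As $p\le n$, this gives $\T_\delta(m^2)\le3K^2$. Splitting according to whether $\kappa\le2$, we obtain
\[
\T_\delta(\kappa^2m^2)\le4\T_\delta(m^2)+\frac{n^2}\delta\,\|m^2\|_2\sqrt{\PP(\kappa>2)}\le21K^2 .
\]
By \eqref{eq:ridge3} and $\tau\ge50p$, the right side of \eqref{eq:main} is at most
\[
\sqrt{21}\,K\Big(5\sqrt{\frac{8p}n}+\frac{189p+\sqrt2}{\sqrt{n\tau}}\Big)\le200K\sqrt{\frac pn}.
\]
Theorem~\ref{thm:main} completes the proof.\qed

\end{document}
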